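# The Sensitivity of Residual Distribution Functions for Regression Models with Discrete Outcomes: Sharp Limits and an Optimal Remedy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several residual curves for discrete outcomes follow the diagonal when the regression model is correct. We study the converse, on which their use depends: how accurate must the model be when the curve is close to the diagonal? For Poisson regression with an arbitrary true mean, we answer this question up to absolute constants for all order-preserving residuals with a fixed continuous null distribution. To detect every average total variation error of size $\varepsilon$, they need $\exp\{\Theta(\varepsilon^{-1}\log\varepsilon^{-1})\}$ observations if the fitted means are bounded, and $\exp\{\Theta(\varepsilon^{-2})\}$ otherwise. The quasi-empirical residual distribution function has similar blind spots. We then construct a two-sided residual distribution function that needs no noise, bandwidth or continuous covariate. Its height above the diagonal is at least one eighth of the mean squared total variation error, whatever the number of observed or omitted covariates. It needs $O(\varepsilon^{-4})$ observations, which is minimax optimal, and estimating the coefficients does not change its limiting null distribution. The construction also covers negative binomial and binomial outcomes.

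## 1 Introduction

An analyst who fits a count regression, say to insurance claims, commonly finishes by drawing a P-P plot of residuals. If the plot is straight, the model is accepted. Yang (2021) identified two requirements for this practice to be sound. The plot needs a known pattern under a correct model, and it has to leave that pattern under an incorrect one.

The first requirement is now well understood. Randomized quantile residuals (Dunn and Smyth, 1996) meet it by adding noise. The noise can be averaged out (Czado et al., 2009), and this idea has led to bootstrap goodness-of-fit tests (Kheifets and Velasco, 2017; Yang et al., 2026). The quasi-empirical residual distribution function (Yang, 2021) and double probability integral transform residuals (Yang, 2024) exploit a continuous covariate instead.

Evidence for the second requirement comes mainly from simulations and from local power calculations along specified alternatives. Examples show that incorrect forecasts can have uniform probability integral transforms (Hamill, 2001; Gneiting et al., 2007), and Resin et al. (2026) study the logical relations among notions of calibration for discrete outcomes. These results do not say how wrong a Poisson regression with a nearly straight plot can be.

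Can a single curve certify a regression model? In this paper, we answer this question for alternatives in which the true mean is an arbitrary function of observed and unobserved variables. They include missing covariates, incorrect links, mixed Poisson overdispersion and zero inflation, which are the four defects examined in Section 3.2 of Yang (2021).

The contributions are as follows. First, we determine the worst-case sensitivity of quantile residuals jointly in the sample size and the level of discreteness. It is only logarithmic, and the same holds for every order-preserving residual with a fixed continuous null distribution. Second, we show that cancellation to any polynomial order occurs even with an ordinary bounded covariate and coefficients that solve the likelihood equations. We also exhibit blind spots of the quasi-empirical curve. Third, we construct a curve in which errors cannot cancel. It gives a finite-sample upper confidence bound on the error of the model and attains the minimax rate. Lastly, we show that the Kolmogorov band remains asymptotically valid for this curve when the coefficients are estimated.

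The construction draws on established ideas. The underlying residual is the randomized $p$-value of the uniformly most powerful unbiased test (Lehmann and Romano, 2005, Section 4.2; Geyer and Meeden, 2005). The statistic $(Y-\lambda)^2-Y$ of Dean and Lawless (1989) also avoids cancellation, although it is unbounded and does not yield a P-P plot. Our lower bound on the height of the curve combines data thinning (Neufeld et al., 2024) with the use of paired responses to measure squared error (Johnson et al., 2024). The minimax lower bound is a standard mixture argument (Ingster and Suslina, 2003).

Section 2 presents the results and Section 3 discusses their scope. The longer proofs are in the Appendix.

## 2 Methodology

### 2.1 Measuring Misspecification

Let $P_\lambda$ be the Poisson distribution, the negative binomial distribution with known size, or the binomial distribution with $m\ge2$ trials, in each case with mean $\lambda$. Denote its probability mass, distribution and quantile functions by $p_\lambda$, $F_\lambda$ and $Q_\lambda$.

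Each unit has a fitted mean $\lambda$, which is a function of the observed covariates, and a true mean $\theta$, which may also depend on unobserved variables. We assume
$$Y\mid(\lambda,\theta)\sim P_\theta ,$$
and leave the joint law of $(\lambda,\theta)$ unrestricted. The fitted mean is interior to the parameter space, while $\theta$ may lie on its boundary. Thus $\theta=0$ represents a structural zero. The model is correct if $\theta=\lambda$ almost surely. We measure its error by
$$M=\mathrm E\,d(\theta,\lambda),\qquad d(\theta,\lambda)=\sup_A|P_\theta(A)-P_\lambda(A)|.$$

Until Section 2.6 the fitted function is held fixed, as it is on a validation sample. We write $\|\cdot\|$ for the supremum norm on $[0,1]$ and $\mathrm{id}$ for the identity function.

### 2.2 Why Not Rely on the Existing Curves?

Given $(Y,\lambda)$, let $W$ be uniform on $(F_\lambda(Y-1),F_\lambda(Y))$. This is the randomized quantile residual on the uniform scale. Its P-P plot estimates
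$$R(s)=P(W\le s),$$
and so does the version with the noise averaged out. Two natural requirements leave no other choice of residual.

**Lemma 2.1.** *Suppose that, for each $\lambda$, a possibly randomized residual is uniform on $(0,1)$ when $Y\sim P_\lambda$, and never assigns a smaller value to a larger outcome. Then its conditional distribution given $(Y,\lambda)$ is that of $W$.*

*Proof.* The values assigned to $0,1,\dots$ lie in consecutive intervals, which can overlap only at endpoints. Uniformity forces the interval for $k$ to have length $p_\lambda(k)$, and the residual to be uniform on it. ∎

For the Poisson family and $1\le b\le\infty$, define the largest error compatible with a nearly straight plot,
$$\omega_b(t)=\sup\{M:\ \lambda\le b\text{ almost surely},\ \|R-\mathrm{id}\|\le t\}.$$

**Theorem 2.1.** *Let $\ell=\log(1/t)$, $\bar b=\min(b,\ell)$ and*
$$\rho=\frac{\sqrt{\bar b}\,\log(e+\ell/\bar b)}{\ell}.$$
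*There are absolute constants $c,C,t_0>0$ such that, for all $t\le t_0$ and $1\le b\le\infty$,*
$$c\rho\le\omega_b(t)\le C\rho .$$
*The lower bound is achieved by a law under which $W$ is within total variation distance $t$ of the uniform distribution.*

No test based on $n$ independent residuals can detect that law if $nt$ is small. Conversely, the Kolmogorov–Smirnov test detects $\|R-\mathrm{id}\|>t$ with $O(t^{-2})$ observations. Hence the sample size needed to detect all laws with $M\ge\varepsilon$ from the residuals satisfies
$$\log n\asymp\varepsilon^{-1}\log\varepsilon^{-1}\quad(b\text{ fixed and finite}),\qquad \log n\asymp\varepsilon^{-2}\quad(b=\infty).$$

An exactly diagonal curve therefore does imply that a Poisson model is correct, but the implication is extremely unstable. For instance, the construction in Appendix A.1 with $b=1$ and $K=9$ has $M\approx0.04$, while $W$ is within $2\times10^{-8}$ of uniform.

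That construction uses some very small fitted means. The next result shows that cancellation is not confined to such designs.

**Theorem 2.2.** *Consider the Poisson family. Let $X$ be a bounded covariate whose law dominates a positive multiple of Lebesgue measure on some interval. For every $N$ there are $c,C>0$ such that, for all large $B$ and $\lambda=Be^X$, there is a true mean $\theta$ with $|\theta-\lambda|\le1$ for which:*

1. *$\mathrm E(Y-\lambda)=\mathrm E\{(Y-\lambda)X\}=0$, so $\lambda$ is the population maximum likelihood fit of the log-linear model;*
2. *$M\ge cB^{-1/2}$;*
3. *$W$ is within total variation distance $CB^{-N}$ of the uniform distribution.*

Here an omitted binary covariate is masked by a smooth error in the mean function. Taking $B$ to be a small power of $n$ shows that, for every $\eta>0$, errors of order $n^{-\eta}$ can escape all tests based on the residuals.

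We now turn to the curve of Yang (2021). If $f_k$ is the density of the random variable $F_\lambda(k)$, the quasi-empirical residual distribution function is a kernel estimator of
$$U(s)=\frac{\sum_kf_k(s)\,P\{Y\le k\mid F_\lambda(k)=s\}}{\sum_kf_k(s)} .$$

**Theorem 2.3.** *Consider the Poisson family and $0<b<\infty$. There is $\gamma>0$ such that, for all small $t$, some law in which $\lambda\le b$ has a positive density on $(0,b)$ satisfies*
$$U(s)=s\ \text{ for almost all }s\in(e^{-b},1-t),\qquad M\ge\{\log(1/t)\}^{-\gamma}.$$

Below $e^{-b}$ the curve is undefined. Thus, with $t=n^{-2}$, it is exactly diagonal except on an interval of length $n^{-2}$, although the error decreases only as a power of $\log n$.

### 2.3 Construction of Two-Sided Residual Distribution Functions

In each of these results, units with $\theta>\lambda$ move the curve in one direction and units with $\theta<\lambda$ move it back. By Lemma 2.1, a residual with a fixed continuous null distribution can avoid this only by giving up order preservation. We therefore let both unusually large and unusually small outcomes produce small residuals. The two tails must be balanced so that a change in the mean has no first-order effect.

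Define
$$D_\lambda(u)=\int_0^u\{\lambda-Q_\lambda(v)\}\,dv .$$
This function is concave, vanishes at $0$ and $1$, and is positive in between. For $0<s<1$, let $I_s(\lambda)$ be the interval of length $1-s$ at whose endpoints $D_\lambda$ takes equal values. If $D_\lambda$ has a flat top of length at least $1-s$, we centre $I_s(\lambda)$ in it. All the other intervals are superlevel sets of $D_\lambda$, so the intervals are nested.

Let $\phi_s(y;\lambda)$ be the fraction of $(F_\lambda(y-1),F_\lambda(y))$ that lies outside $I_s(\lambda)$, with $\phi_0=0$ and $\phi_1=1$. The *two-sided residual distribution function* and its population version are
$$\hat T(s)=\frac1n\sum_{i=1}^n\phi_s(Y_i;\lambda_i),\qquad T(s)=\mathrm E\,\phi_s(Y;\lambda).$$

The curve $\hat T$ is a continuous distribution function determined by the data, and $T=\mathrm{id}$ under a correct model for every covariate distribution. It is the conditional expectation, given the data, of the empirical distribution function of the residuals
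$$V_i=\sup\{s:W_i\in I_s(\lambda_i)\},$$
whose distribution function is $T$.

### 2.4 Examples

For a symmetric distribution, $V=1-|2W-1|$, which is the usual equal-tailed folding. In particular, for the binomial family with $m=2$ and $\lambda=1$, we have $\phi_{1/2}(y;1)=1(y\ne1)$ and
$$T(1/2)-1/2=\mathrm E(\theta-1)^2/2 .$$

For skewed distributions the two tails receive unequal probabilities. For the Poisson family with $\lambda=1$, the values of $\phi_{1/2}(y;1)$ at $y=0,1,2$ are approximately $0.82$, $0$ and $0.64$, and the value is $1$ for $y\ge3$.

For binary outcomes the construction gives $\phi_s\equiv s$. No method can bound $M$ in that case, because a mixture of Bernoulli distributions is again Bernoulli. This is why we require $m\ge2$.

### 2.5 Detection of Misspecification

Let $\mathrm{KL}(\lambda,\theta)=\sum_yp_\lambda(y)\log\{p_\lambda(y)/p_\theta(y)\}$. Set $\kappa=9$ for the binomial family with odd $m$, and $\kappa=4$ in all other cases.

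**Theorem 2.4.** *(a) For every law of $(\lambda,\theta)$ and every $s\in(0,1)$,*
$$\frac{\min(s,1-s)}{\kappa}\,\mathrm E\,d(\theta,\lambda)^2\ \le\ T(s)-s\ \le\ (1-s)\,\mathrm E\min\{\mathrm{KL}(\lambda,\theta),1\}.$$

*(b) Let $\tilde T(s)=\mathrm E\,\tilde\phi_s(Y;\lambda)$, with $0\le\tilde\phi_s\le1$, be any curve such that, for each $s\in(0,1)$, $\tilde T(s)=s$ if and only if the model is correct. Then $\|\tilde T-\mathrm{id}\|\le\|T-\mathrm{id}\|$ for every law of $(\lambda,\theta)$.*

Part (a) involves no condition on dimension, smoothness, moments or the size of the means. Part (b) compares all curves that reveal every misspecification at every interior point. Among them, $T$ moves farthest from the diagonal under each alternative.

**Theorem 2.5.** *Let the observations be i.i.d., let $0<\alpha<1/2$, and put $r_n=\{\log(2e/\alpha)/(2n)\}^{1/2}$.*

*(a) With probability at least $1-\alpha$, we have $\|\hat T-T\|\le r_n$, and hence*
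$$M^2\le\mathrm E\,d(\theta,\lambda)^2\le2\kappa\{\hat T(1/2)-1/2+r_n\}.\tag{1}$$
*The test that rejects when $\|\hat T-\mathrm{id}\|>r_n$ has level $\alpha$. It has power at least $1-\alpha$ whenever $M^2>4\kappa r_n$.*

*(b) For the Poisson family there is $c_\alpha>0$ such that every level-$\alpha$ test based on the full data has power below $1/2$ against some law with $\lambda\equiv1$ and $M\ge c_\alpha n^{-1/4}$.*

The optimal sample size is therefore of order $\varepsilon^{-4}$, in place of the exponential sizes implied by Theorem 2.1. Inequality (1) turns a straight plot into a confidence statement that the model is adequate.

### 2.6 Asymptotics with Estimated Coefficients

Estimating parameters ordinarily changes the limit of a residual empirical process (Durbin, 1973; Kheifets and Velasco, 2017). Here the upper bound in Theorem 2.4 makes the effect quadratic. For example, suppose the model is fitted on a separate sample by any method whose average Kullback–Leibler error is $o_p(n^{-1/2})$. Then $\|T-\mathrm{id}\|=o_p(n^{-1/2})$.

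For parametric models no separate sample is needed. Write $\hat T(s;\beta)$ for the curve computed with $\lambda_i=\lambda_\beta(\mathbf X_i)$.

**Assumption 2.1.** The parameter $\beta$ ranges over a compact set $\mathcal B\subset\mathbb R^p$. The means $\lambda_\beta(\mathbf x)$ lie in a compact interval $\Lambda$ interior to the parameter space, and are Lipschitz in $\beta$ uniformly in $\mathbf x$.

**Theorem 2.6.** *Let the observations be i.i.d., let Assumption 2.1 hold, and let $\hat\beta$ be an estimator with values in $\mathcal B$.*

*(a) If $\theta=\lambda_{\beta_0}(\mathbf X)$ for some $\beta_0\in\mathcal B$ and $\hat\beta-\beta_0=o_p(n^{-1/4})$, then*
$$\sqrt n\,\|\hat T(\cdot;\hat\beta)-\hat T(\cdot;\beta_0)\|\to_p0,\qquad\sqrt n\{\hat T(\cdot;\hat\beta)-\mathrm{id}\}\rightsquigarrow Z .$$
*Here $Z$ is a centred Gaussian process with covariance $\mathrm E(\phi_s\phi_{s'})-ss'$. For a standard Brownian bridge $\mathbb B$ and every $x$, $P(\|Z\|>x)\le P(\|\mathbb B\|>x)$.*

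*(b) Along any sequence of laws with $\sqrt n\inf_\beta\mathrm E\,d\{\theta,\lambda_\beta(\mathbf X)\}^2\to\infty$, we have $\sqrt n\{\hat T(1/2;\hat\beta)-1/2\}\to_p\infty$.*

The Kolmogorov band is thus asymptotically valid without a bootstrap. It can be sharpened by simulating $Z$, which requires no refitting.

## 3 Conclusions

A nearly straight plot of quantile residuals guarantees only a logarithmically small error in a Poisson regression, and the quasi-empirical curve has comparable blind spots. The cause is cancellation between overpredicted and underpredicted units. The two-sided curve keeps the diagonal null pattern, removes the cancellation, and bounds the error at the optimal rate.

The results have some limitations. First, the guarantees concern mixtures of the working family. Underdispersed outcomes and an estimated negative binomial size are not covered. Second, the negative results are worst-case statements about the residual distribution alone. They do not apply to plots of residuals against covariates, and we make no claim about the residuals of Yang (2024). Third, quantile residuals detect a common shift of all the means at rate $n^{-1/2}$, faster than $\hat T$, and they show its direction. The two plots are therefore best used together.

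## Appendix A: Proofs

Write $L=p_\theta/p_\lambda$. Given $(\lambda,\theta)$, the residual $W$ has density $L(Q_\lambda(s))$. Since $L$ is monotone, the corresponding distribution function $G$ is convex if $\theta>\lambda$ and concave if $\theta<\lambda$. Thus $|G-\mathrm{id}|$ is concave with maximum $d=d(\theta,\lambda)$, and
$$|G(1/2)-1/2|\ge d/2,\qquad d/2\le\int_0^1|G(s)-s|\,ds\le d.\tag{2}$$

### A.1 Proof of Theorem 2.1

*Lower bound.* Replacing $b$ by $\bar b$, assume $1\le b\le\ell$. Let $K=\lceil C_1\ell/\log(e+\ell/b)\rceil$. For a large absolute constant $C_1\ge2$, we have $K/(2eb)\ge(e+\ell/b)^{1/2}$. With $\theta_*=b(1+1/K)\le b+1$, it follows that
$$P_{\theta_*}(Y>K)\le\theta_*^K/K!\le(2eb/K)^K\le t .$$

Put $s_k=F_b(k)$, $s_{-1}=0$ and $L_k=e^{-b/K}(1+1/K)^k$. Give mass one to the pair $(\lambda,\theta)=(b,\theta_*)$. Its residual has density $L_j$ on $(s_{j-1},s_j]$. For $0\le k<K$, give mass $s_k(L_{k+1}-L_k)$ to the pair $(-\log s_k,0)$. This pair has $\lambda\le b$, and its residual is uniform on $(0,s_k)$.

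For $j\le K$, the combined density on $(s_{j-1},s_j]$ is
$$L_j+\sum_{k=j}^{K-1}(L_{k+1}-L_k)=L_K .$$
For $j>K$ it is $L_j\ge L_K$. The total mass $S$ therefore satisfies $1\le S\le L_K+t\le e+1$. After normalization, the density of $W$ is everywhere at least $L_K/S\ge1-t$. This gives the total variation bound.

Finally, by Stirling's formula,
$$(e+1)M\ge F_b(\lfloor b\rfloor)-F_{\theta_*}(\lfloor b\rfloor)=\int_b^{\theta_*}p_x(\lfloor b\rfloor)\,dx\ge c\sqrt b/K\ge c'\rho .$$

*Upper bound.* Suppose $\|R-\mathrm{id}\|\le t$. Integrating $R-\mathrm{id}$ and using (2) gives
$$\mathrm E\{d\,1(\theta<\lambda)\}\le2\,\mathrm E\{d\,1(\theta>\lambda)\}+2t .$$
Let $A=\{1-G(1-t)\}/t$, so that $\mathrm EA\le2$. Since $t\le\rho$, it suffices to prove
$$d\le C\rho A\qquad\text{whenever }\theta>\lambda\text{ and }\lambda\le b.\tag{3}$$

Let $k=Q_\lambda(1-t)$. If $k=0$, then $tA\ge P_\theta(Y\ge1)\ge d$, which gives (3). Assume $k\ge1$. Since $A$ increases with $\theta$ and $L$ is increasing,
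$$A\ge e^{-h}(1+h/\lambda)^k\qquad(0\le h\le\theta-\lambda).\tag{4}$$

We use the Poisson limit of the inequality of Zubkov and Serov (2013). With $w=k+1-\lambda$ and $J=(\lambda+w)\log(1+w/\lambda)-w$, it states that
$$F_\lambda(k)\le\Phi\{\mathrm{sign}(w)\sqrt{2J}\},$$
where $\Phi$ is the standard normal distribution function. For small $t$, it follows that $w>0$ and $w\log(1+w/\lambda)\ge J\ge\ell/2$. Hence $w\ge(\lambda\ell/2)^{1/2}$. Considering $w\le\ell$ and $w>\ell$ separately also gives $w\ge\ell/\{2\log(e+\ell/\lambda)\}$. The function $x\mapsto\sqrt x\log(e+\ell/x)$ is increasing. Using the second bound if $\lambda\le\ell$ and the first otherwise, we obtain
$$\sqrt\lambda/w\le2\rho .\tag{5}$$

Also $d\le(\theta-\lambda)\min(1,\lambda^{-1/2})$, because the derivative of any Poisson probability in the mean $x$ is bounded by $\min(1,x^{-1/2})$.

If $\lambda\le1$, take $h=\min(\theta-\lambda,1)\ge d$. Then (4) gives $A\ge kh/(e\lambda)\ge wd/(2e\sqrt\lambda)$.

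If $\lambda>1$, then $w\ge2$ for small $t$, so $k-\lambda\ge\max(1,w/2)$. Take $h=\min(\theta-\lambda,\sqrt\lambda)\ge d\sqrt\lambda$. Since $\lambda\log(1+h/\lambda)-h\ge-1/2$, (4) gives
$$A\ge e^{-1/2}(1+h/\lambda)^{k-\lambda}\ge e^{-1/2}wd/(2\sqrt\lambda).$$
In both cases (5) yields (3). ∎

### A.2 Proof of Theorem 2.2

Let $q(y)=1+y+y^2/6-y^3/72+\cdots=\sum_jq_jy^j$ be the increasing analytic solution near $y=0$ of
$$q\log q-q+1=y^2/2 .$$
This function governs Poisson quantiles (Giles, 2016). The following lemma allows an error in the mean to cancel a distortion of any polynomial order. Its proof uses an integral representation of the kind given for the Lambert function by Kalugin et al. (2012).

**Lemma A.1.** *$q_j\ne0$ for every $j\ge1$.*

*Proof.* With $q=e^{1+\zeta}$, the equation becomes $\zeta+\log\zeta=\log(y^2/2-1)-1$. The Schwarz–Christoffel map $\zeta\mapsto\zeta+\log\zeta$ takes the upper half-plane conformally onto the upper half-plane minus the slit $\{x+i\pi:x\le-1\}$. For $\operatorname{Im}y>0$, take the right side with imaginary part in $(0,2\pi)$. It avoids the slit. This defines $\zeta(y)$ and $q(y)$ analytically on the upper half-plane, and $q$ extends continuously to the real line with $q(-\sqrt2)=0$.

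For real $y>-\sqrt2$, the boundary value is the real increasing solution. For $y<-\sqrt2$, we have $\operatorname{Im}\zeta+\arg\zeta=2\pi$. Hence $\operatorname{Im}\zeta\in(\pi,2\pi)$ and $\operatorname{Im}q<0$ there.

By reflection, $q$ is analytic off $(-\infty,-\sqrt2]$. Moreover, $|q|=|y^2/2-1|/|\zeta|=O(|y|^2)$ at infinity. Cauchy's formula therefore gives, for $j\ge3$,
$$q_j=\frac1\pi\int_{-\infty}^{-\sqrt2}\frac{\operatorname{Im}q(y+i0)}{y^{j+1}}\,dy\ne0 .$$
Finally, $q_1=1$ and $q_2=1/6$. ∎

We may assume that $N\ge2$ is an integer.

*Step 1: quantiles.* Let $\Gamma_a$ be a gamma variable with shape $a$ and unit scale. Let $a=a(\lambda,z)$ solve $P(\Gamma_a>\lambda)=\Phi(z)$. Then $Q_\lambda(\Phi(z))=\lceil a\rceil-1$. Put $h=1/\lambda$. The uniform expansion of Temme (1979), written with $a=\lambda q(y)$, states that
$$P(\Gamma_a>\lambda)=\Phi(y\sqrt\lambda)+\frac{\Phi'(y\sqrt\lambda)}{\sqrt\lambda}\Big\{\sum_{i=0}^{N-1}g_i(y)h^i+O(h^N)\Big\}$$
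uniformly for $y$ near zero, where the $g_i$ are analytic.

Set $u=z/\sqrt\lambda$ and $y=u+hv$. Then $P(\Gamma_a>\lambda)-\Phi(z)$ is a positive multiple of
$$\int_0^ve^{yr-hr^2/2}\,dr+\sum_{i=0}^{N-1}g_i(y)h^i+O(h^N).$$
Without the remainder, this expression is analytic in $(v,u,h)$ and equals $v+g_0(0)$ at $u=h=0$. It therefore has a simple root $v(u,h)$ that is analytic near the origin. Since $P(\Gamma_a>\lambda)$ increases with $a$, the exact root is within $O(h^N)$ of it. Thus, uniformly for small $u$,
$$a=\tilde a+O(h^N),\qquad\tilde a=\lambda q(u)+a_0(u,h),\tag{6}$$
with $a_0$ analytic near the origin.

*Step 2: the alternative.* Let $\xi=e^X$. Choose a nonzero smooth $\chi\ge0$, supported on a compact interval in $(0,\infty)$, such that $\chi(\xi)d\xi$ is dominated by the law of $\xi$. Let $\delta_{\mathbf c}(\xi)$ be the linear combination, with coefficient vector $\mathbf c$, of the $2N+2$ functions
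$$1,\ \log\xi,\ \xi^{-1/2},\ \xi^{-1},\ \dots,\ \xi^{-N}.$$
On a subpopulation with measure $\chi(\xi)d\xi$, put $\theta=\lambda+\Delta$, where $\Delta=\delta_{\mathbf c}(\xi)\pm\sigma$ with an independent fair sign. Elsewhere put $\theta=\lambda$. We keep $\mathbf c$ and $\sigma$ small, so that $|\Delta|\le1$.

*Step 3: removing the lattice.* Let $f$ be the density of $W$, and restrict to $|z|\le\log B$. Put $w=z/\sqrt B$ and $\eta=1/B$, so that $u=w/\sqrt\xi$ and $h=\eta/\xi$. On the supporting interval, $\tilde a/B$ converges to $\xi$ together with all its $\xi$-derivatives, uniformly in $z$. By (6), $\lceil a\rceil=\lceil\tilde a\rceil$ except on a set of $\xi$ of measure $O(B^{-N})$. On that set the likelihood ratios at both integers are bounded.

With $\tau=\lceil\tilde a\rceil-\tilde a$, the likelihood ratio at $\lceil\tilde a\rceil-1$ is
$$\Psi(\Delta,u,h,\tau)=\exp\big[-\Delta+\{q(u)/h+a_0(u,h)-1+\tau\}\log(1+\Delta h)\big].$$
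This is analytic at $h=0$, where it equals $\exp[\Delta\{q(u)-1\}]$.

Expand $\chi\Psi$ in a Fourier series in $\tau\in[0,1]$. Its partial sums converge boundedly for $\tau\in(0,1)$. The coefficients are compactly supported in $\xi$, and their first $N$ derivatives are uniformly bounded. Since $\tau\equiv-\tilde a$ modulo one, $N$ integrations by parts show that the term of frequency $j\ne0$ has $\xi$-integral $O(|j|^{-N}B^{-N})$. Consequently,
$$f(\Phi(z))-1=H(w,\eta,\mathbf c,\sigma)+O(B^{-N}),\qquad H=\frac12\sum_\pm\int\!\!\int_0^1\chi\,(\Psi-1)\,d\tau\,d\xi,\tag{7}$$
and $H$ is analytic near the origin.

*Step 4: cancellation.* Let $H_j$ be the coefficient of $w^j$ in $H$. Consider the equations
$$H_1=\dots=H_{2N}=0,\qquad\int\chi\,\delta_{\mathbf c}\,d\xi=\int\chi\,\delta_{\mathbf c}\log\xi\,d\xi=0 .$$
They hold at $(\eta,\mathbf c,\sigma)=0$. At that point, the differential of $H_j$ in $\mathbf c$ is $q_j\int\chi\,\xi^{-j/2}\delta_{\mathbf c}\,d\xi$. By Lemma A.1, the Jacobian is the Gram matrix of linearly independent functions, with its rows multiplied by nonzero numbers. The implicit function theorem gives a small solution $\mathbf c(\sigma,\eta)$ for all small $\sigma$ and $\eta$.

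Fix a small $\sigma>0$. The last two equations give assertion 1. At least one sign has $|\Delta|\ge\sigma$, and Stirling's formula gives $d\ge c|\Delta|/\sqrt\lambda$ as in Appendix A.1. This proves assertion 2.

By (7), $f(\Phi(z))-1=H_0+O(B^{-N})$ for $|z|\le\log B$, because $|w|^{2N+1}=O(B^{-N})$. The remaining part of $(0,1)$ has length at most $2e^{-(\log B)^2/2}$. Since $\int f^2\le\mathrm E\exp\{(\theta-\lambda)^2/\lambda\}$ is bounded, that part contributes $O(B^{-N})$ to $\int|f-1|$ by the Cauchy–Schwarz inequality. Now $\int f=1$ forces $H_0=O(B^{-N})$, which proves assertion 3. ∎

### A.3 Proof of Theorem 2.3

Write $S_\lambda(k)=P_\lambda(Y>k)$, $x_k(\lambda)=-\log S_\lambda(k)$ and $r_k=S_\theta(k)/S_\lambda(k)-1$. For a finite measure $\pi$ on pairs $(\lambda,\theta)$, let $\nu_\pi$ be the restriction to $(0,\ell]$ of
$$\int\sum_kr_k\,\delta_{x_k(\lambda)}\,d\pi ,$$
where $\delta_x$ is a point mass and $\ell=\log(1/t)$. Since $F_\theta(k)-F_\lambda(k)=-e^{-x_k(\lambda)}r_k$, the required identity for $U$ holds as soon as $\nu_\pi=0$.

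The map $x_0$ takes $(0,b]$ bijectively onto $[x_*,\infty)$, where $x_*=x_0(b)>0$. If a unit-rate Poisson process has $k+1$ arrivals by time $\lambda$, each of its first $k+1$ gaps is at most $\lambda$. Hence $x_k\ge(k+1)x_0$, and only indices with $k+1\le K:=\ell/x_*$ contribute to $\nu_\pi$. We assume $K\ge2$.

Observe that
$$\theta\,\partial_\theta\log S_\theta(k)=(k+1)p_\theta(k+1)/S_\theta(k)\le k+1 .$$
For $\theta=\lambda(1\pm1/K)$ and $k+1\le K$, this gives $|r_k|\le2(k+1)/K$. Directly, $|r_0|\ge e^{-2b}/K$. Choose $a>2$ with $2e^{2b}\sum_{j\ge2}j^{1-a}\le1/2$, and define $\|\nu\|_a=\int x^{-a}|\nu|(dx)$.

Given a signed measure $\nu$ on $[x_*,\ell]$, define a positive measure $\pi[\nu]$ as follows. To each $x$ assign $\lambda=x_0^{-1}(x)$ and mass $|\nu|(dx)/|r_0|$. Use $\theta=\lambda(1-1/K)$ on the positive part of $\nu$, and $\theta=\lambda(1+1/K)$ on the negative part. The $k=0$ term of $\nu_{\pi[\nu]}$ is then exactly $-\nu$. The bounds above give
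$$\|\nu+\nu_{\pi[\nu]}\|_a\le\tfrac12\|\nu\|_a,\qquad\text{total mass of }\pi[\nu]\le e^{2b}K\ell^a\|\nu\|_a .$$

Start from the law $\pi_0$ with $\lambda$ uniform on $(0,b)$ and $\theta=0$. Then $\nu_0=\nu_{\pi_0}$ satisfies $\|\nu_0\|_a\le\sum_{j\ge1}(jx_*)^{-a}$. Set
$$\nu_{i+1}=\nu_i+\nu_{\pi[\nu_i]},\qquad\pi=\pi_0+\sum_{i\ge0}\pi[\nu_i].$$
Then $\nu_\pi=\lim_i\nu_i=0$, and $\pi$ has total mass $O(\ell^{a+1})$. Every $x_k$ is a diffeomorphism onto its range, so all the $\lambda$-marginals are absolutely continuous. After normalization, the component $\pi_0$ alone contributes at least $c\ell^{-a-1}$ to $M$. Take $\gamma=a+2$. ∎

### A.4 Proof of Theorem 2.4

Call a function $\phi$ with values in $[0,1]$ *$s$-balanced* if $\mathrm E_\lambda\phi(Y)=s$ and $\mathrm E_\lambda\{\phi(Y)(Y-\lambda)\}=0$. We need the following form of the generalized Neyman–Pearson lemma.

**Lemma A.2.** *The function $\phi_s(\cdot;\lambda)$ is $s$-balanced. For every integrable convex $g$ on $\mathbb R$ and every $s$-balanced $\phi$,*
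$$\mathrm E_\lambda(g\phi)\le\mathrm E_\lambda(g\phi_s)=\min_{h\text{ affine}}\big\{s\,h(\lambda)+\mathrm E_\lambda(g-h)_+\big\}.$$
*The minimum is attained at a secant or supporting line of $g$.*

*Proof.* Balance holds because $I_s$ has length $1-s$ and $\int_{I_s}(\lambda-Q_\lambda)=0$. For balanced $\phi$ and affine $h$,
$$\mathrm E_\lambda(g\phi)=s\,h(\lambda)+\mathrm E_\lambda\{(g-h)\phi\}\le s\,h(\lambda)+\mathrm E_\lambda(g-h)_+ .$$
Let $y_1\le y_2$ be the values of $Q_\lambda$ at the endpoints of $I_s$. Take $h$ to be the secant through $y_1$ and $y_2$, or a supporting line if they coincide. Then $(g-h)\circ Q_\lambda$ is nonpositive on $I_s$ and nonnegative outside it. Equality therefore holds for $\phi_s$. ∎

*Part (a).* It suffices to treat a fixed pair $(\lambda,\theta)$. By continuity, we may take $\theta$ interior. Then $\log L$ is affine and $L$ is convex.

For the upper bound, $\phi_s-s$ is orthogonal to affine functions under $P_\lambda$. Hence
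$$\mathrm E_\theta\phi_s-s=\mathrm E_\lambda\{(\phi_s-s)(L-1-\log L)\}\le(1-s)\,\mathrm{KL}(\lambda,\theta).$$
The left side is also at most $1-s$.

For the lower bound, write $Y=Y_1+Y_2$ with i.i.d. summands, obtained by halving the Poisson mean, the negative binomial size or the number of trials. For odd $m$, use two blocks of $\lfloor m/2\rfloor$ trials, with one trial left over. By sufficiency, the law of $(Y_1,Y_2)$ given $Y$ does not depend on the parameter. Let $d_1$ be the total variation distance between the laws of $Y_1$ under $\theta$ and $\lambda$. Subadditivity gives $d\le2d_1$, or $d\le3d_1$ for odd $m$. Thus $d^2\le\kappa d_1^2$.

Let $W_1,W_2$ be independently randomized quantile residuals of $Y_1,Y_2$ under the fitted model, and put
$$\phi(Y)=P\{(W_1-1/2)(W_2-1/2)>0\mid Y\}.$$
By independence and (2) applied to $Y_1$,
$$\mathrm E_\theta\phi=\tfrac12+2\{P_\theta(W_1\le1/2)-1/2\}^2\ge\tfrac12+\tfrac12d_1^2 .$$
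This expectation takes its minimum value $1/2$ at $\theta=\lambda$. Its derivative there in the natural parameter, which is $\mathrm{Cov}_\lambda(\phi,Y)$, must vanish. So $\phi$ is $1/2$-balanced.

It follows that $2s\phi$ is $s$-balanced for $s\le1/2$, and $1-2(1-s)(1-\phi)$ is $s$-balanced for $s\ge1/2$. Lemma A.2 with $g=L$ gives $\mathrm E_\theta\phi_s-s\ge\min(s,1-s)\,d_1^2$, as required.

*Part (b).* Fix $s$. The function $(\lambda,\theta)\mapsto\mathrm E_\theta\tilde\phi_s(Y;\lambda)-s$ vanishes when $\theta=\lambda$. If it took both signs, a mixture of two misspecified pairs would have $\tilde T(s)=s$. It therefore has an extremum at $\theta=\lambda$, and $\tilde\phi_s$ is $s$-balanced. Applying Lemma A.2 to $\tilde\phi_s$ and to $1-\tilde\phi_s$ gives
$$\tilde T(s)-s\le T(s)-s,\qquad s-\tilde T(s)\le T(1-s)-(1-s).\qquad∎$$

### A.5 Proof of Theorem 2.5

Let $T_n$ be the empirical distribution function of $V_1,\dots,V_n$, and put $S=2n\|T_n-T\|^2$. The inequality of Massart (1990) states that $P(S>x)\le2e^{-x}$. Since $\hat T$ is a conditional expectation of $T_n$, Jensen's inequality gives, for $x\ge1$,
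$$P(2n\|\hat T-T\|^2>x)\le\mathrm E(2n\|\hat T-T\|^2-x+1)_+\le\mathrm E(S-x+1)_+\le2e^{1-x}.$$
Take $x=\log(2e/\alpha)$. Part (a) then follows from Theorem 2.4 at $s=1/2$.

For (b), let $\lambda=1$ and $\theta=1\pm\tau$ with an unobserved fair sign, where $\tau=cn^{-1/4}\le1$. Comparing the probabilities of zero gives $M\ge e^{-2}\tau$. The chi-square divergence of the sample from its null distribution is $\cosh^n(\tau^2)-1\le e^{c^4}-1$. For small $c$, the total variation distance is therefore below $1/2-\alpha$. ∎

### A.6 Proof of Theorem 2.6

We first establish continuity in $\lambda$. Apply Lemma A.2 to $g(y)=(j-y)_+$. The minimum may be restricted to lines with slope in $[-1,0]$, for which $(g-h)_+$ is 1-Lipschitz. The monotone coupling of $P_\lambda$ and $P_{\lambda'}$ has $\mathrm E|Y-Y'|=|\lambda-\lambda'|$. Hence $\mathrm E_\lambda(g\phi_s)$ is 2-Lipschitz in $\lambda$.

Taking second differences in $j$ shows that $p_\lambda(j)\phi_s(j;\lambda)$ is 8-Lipschitz. The same coupling shows that $p_\lambda(j)$ is 1-Lipschitz. With $p_*(y)=\min_{\lambda\in\Lambda}p_\lambda(y)$, we obtain
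$$\sup_s|\phi_s(y;\lambda)-\phi_s(y;\lambda')|\le\min\{1,\ 9|\lambda-\lambda'|/p_*(y)\}.\tag{8}$$

*Part (a).* In each of the three families, $\sum_y\max_{\lambda\in\Lambda}p_\lambda(y)\,p_*(y)^{-a}<\infty$ for some $a\in(0,1)$. By (8), the oscillation of $\phi_s(y;\lambda_\beta(\mathbf x))$ over a $\beta$-ball of radius $\delta$ has an envelope, free of $s$, with second moment $O(\delta^a)$. For fixed $\beta$, the functions are continuous and increasing in $s$, so $O(\epsilon^{-2})$ brackets of $L_2$-size $\epsilon$ cover them. The class indexed by $(s,\beta)$ thus has polynomial bracketing numbers, and it is Donsker (van der Vaart, 1998, Theorem 19.5).

Write $T(s;\beta)=\mathrm E\,\hat T(s;\beta)$. Asymptotic equicontinuity gives
$$\big\|\hat T(\cdot;\hat\beta)-\hat T(\cdot;\beta_0)-\{T(\cdot;\hat\beta)-\mathrm{id}\}\big\|=o_p(n^{-1/2}).$$
On $\Lambda$ we have $\mathrm{KL}(\lambda,\theta)\le C(\lambda-\theta)^2$. Theorem 2.4 then gives $\|T(\cdot;\hat\beta)-\mathrm{id}\|\le C'|\hat\beta-\beta_0|^2=o_p(n^{-1/2})$. Both limits follow.

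The covariance of $\mathbb B$ exceeds that of $Z$ by
$$\mathrm E\,\mathrm{Cov}\{1(V\le s),1(V\le s')\mid\mathbf X,Y\},$$
which is nonnegative definite. By Anderson's (1955) inequality, adding an independent centred Gaussian process cannot increase the probability of a symmetric convex set. This proves the comparison.

*Part (b).* One endpoint of $I_{1/2}(\lambda)$ lies in $[1/4,3/4]$. By concavity, the common value of $D_\lambda$ at the two endpoints is at least $\max D_\lambda/4=\mathrm E_\lambda|Y-\lambda|/8$. The Cauchy–Schwarz inequality gives $D_\lambda(u)\le\{(1-u)\mathrm{Var}_\lambda Y\}^{1/2}$. The upper endpoint is therefore bounded away from one, uniformly on $\Lambda$.

By Markov's inequality, $\phi_{1/2}(y;\lambda)=1$ for all $\lambda\in\Lambda$ once $y$ exceeds a fixed constant. By (8), the bounded function $\phi_{1/2}(y;\lambda_\beta(\mathbf x))$ is then Lipschitz in $\beta$, uniformly in $(\mathbf x,y)$. The bracketing maximal inequality (van der Vaart, 1998, Corollary 19.35) gives
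$$\mathrm E\sup_\beta|\hat T(1/2;\beta)-T(1/2;\beta)|\le Cn^{-1/2},$$
with the same $C$ for every law. The lower bound in Theorem 2.4 completes the proof. ∎
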